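# Strong Fenchel Duality for Nonlinear Couplings

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-Tal showed that restricting a convex and a concave function on $R^n$ to a strongly admissible pair of sets gives a Fenchel dual which is attained and has no gap. We replace the inner product by a $C^4$ coupling that is nondegenerate and twisted in both variables. The functions become upper and lower envelopes generated by the coupling and need not be convex or concave. The sets are assumed convex with respect to the coupling.

With a corresponding extension of strong admissibility, we prove that Ben-Tal's theorem holds if and only if the Ma–Trudinger–Wang tensor vanishes on orthogonal pairs. For such couplings and a compact set of dual variables, we compute the largest gap of every restricted dual. For the other couplings we determine the largest gap on small balls, asymptotically and up to an absolute factor.

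## 1. Introduction

Let $f$ be convex on a convex set $A_1\subset R^n$, let $g$ be concave on a convex set $A_2$, and let $A=A_1\cap A_2\neq\emptyset$. The Fenchel dual of minimizing $f-g$ may have a gap. Ben-Tal [2, Proposition 2] removed the gap by taking the conjugates over smaller convex sets $B_i$, with $A\subset B_i\subset A_i$. He proved that

$$(+)\qquad \inf_A(f-g)=\max\,(g^*_{B_2}-f^*_{B_1})$$

whenever

$$(*)\qquad \operatorname{ri}B_1\cap\operatorname{ri}B_2\neq\emptyset .$$

The choice $B_1=B_2=A$ always satisfies $(*)$. Restriction also underlies the facial reduction of Borwein and Wolkowicz [4] and its recent versions for two convex functions, due to Scott [17] and Lin et al. [10]. All these results concern convex problems.

Ben-Tal mentions nonconvex generalizations of $(+)$ in [2, Section 5]. This paper gives one, with $\langle x,y\rangle$ replaced by a coupling $c(x,y)$. Among the couplings that satisfy the standard conditions (1) below, we determine all those for which it holds.

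Conjugation with respect to a coupling goes back to Moreau [13]. Ben-Tal and Ben-Israel [3] studied functions supported by a smooth finite-parameter family, together with their duality. Abstract convexity provides zero-gap criteria that must be checked on the individual problem, e.g. [1], [8]. Separation theorems in one variable appear in [15], and Fenchel's theorem for nearly convex functions in [5].

The condition we find involves the tensor of Ma, Trudinger and Wang [12] from optimal transport. Loeper [11] related its sign to a maximum principle; see also [6], [7], [9]. Nguyen [14] found families of couplings for which it vanishes on orthogonal pairs. To our knowledge, the equivalence of this vanishing with strong Fenchel duality is new, as are the gap formulas below.

The duality theorem is proved in Section 3. Section 4 examines strong admissibility. It shows in particular that $(+)$ holds under $(*)$ for the couplings $\kappa^{-1}\operatorname{arsinh}(\kappa\langle x,y\rangle)$ and convex domains containing the origin; the case $\kappa=0$ is Ben-Tal's theorem. Section 5 proves the converse and the two-sided gap estimate. Section 6 treats condition $(*)$ for other couplings and extends Ben-Tal's explicit dual solutions.

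For convex analysis we follow [16]. We write

- $\operatorname{ri}S$, $\operatorname{cl}S$, $\operatorname{conv}S$ for the relative interior, closure and convex hull of $S$;
- $c_x$, $c_y$ for the partial gradients of $c$, and $c_{xx}$, $c_{yy}$ for its partial Hessians;
- $J(x,y)$ for the matrix $(\partial^2c/\partial x_i\partial y_j)$;
- $|\cdot|$ for the Euclidean norm.

## 2. Fenchel's duality for a coupling

Let $X,Y\subset R^n$ be open. A *coupling* is a function $c\in C^4(X\times Y)$ such that, for all $x$ and $y$,

$$(1)\qquad c_x(x,\cdot)\ \text{ and }\ c_y(\cdot,y)\ \text{ are injective, and } J(x,y)\text{ is invertible.}$$

These two maps are then $C^3$ diffeomorphisms onto open sets, with Jacobians $J$ and $J^T$. Write $y(x,p)$ for the solution of $c_x(x,y)=p$. The *Ma–Trudinger–Wang tensor* is

$$(2)\qquad \mathfrak S(x,y;\xi,\eta)=\frac{d^2}{ds^2}\Big|_{s=0}\big\langle c_{xx}\big(x,y(x,p+s\eta)\big)\xi,\xi\big\rangle,\qquad p=c_x(x,y).$$

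It is continuous, and quadratic in each of $\xi$ and $\eta$. Put

$$\mu(x,y)=\max\{|\mathfrak S(x,y;\xi,\eta)|:\ |\xi|=|\eta|=1,\ \langle\xi,\eta\rangle=0\},$$

with $\mu=0$ if $n=1$. Let $\sigma(x,y)$ be the same maximum without the orthogonality constraint. We call $c$ *flat* on a set if $\mu=0$ there. Flatness does not require $\sigma=0$.

A *frame* is a pair of nonempty sets $\Omega\subset X$, $K\subset Y$ such that $c_y(\Omega,y)$ and $c_x(x,K)$ are convex for all $y\in K$ and $x\in\Omega$. This is the mutual $c$-convexity used in optimal transport. A set $B\subset\Omega$ is *$K$-convex* if $c_y(B,y)$ is convex for all $y\in K$. By (1), intersections of $K$-convex sets are $K$-convex.

An *elementary function with slope $y$* is a function $c(\cdot,y)+t$, $t\in R$. A real function on $B$ is *$K$-convex* if, on each finite subset of $B$, it is a supremum of elementary functions with slopes in $K$. It is *$K$-concave* if the same holds with an infimum.

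For $c=\langle x,y\rangle$, $K=R^n$ and convex $B$, these are exactly the convex and concave functions, closed or not. Indeed, three-point subsets give convexity. Conversely, if $f$ is convex and $F$ is finite, the convex hull of $f|_F$ is polyhedral and equals $f$ on $F$. It therefore has a subgradient at each point of $F$ [16, Theorem 23.10].

From now on $(\Omega,K)$ is a frame, $A_1,A_2\subset\Omega$ are $K$-convex, and $A=A_1\cap A_2\neq\emptyset$. Let $\Phi$ consist of all pairs $(f,g)$ with $f$ $K$-convex on $A_1$ and $g$ $K$-concave on $A_2$. The primal problem is

$$(\mathcal P)\qquad \inf_A\,(f-g).$$

The conjugates over sets $B_i\subset A_i$ are

$$f^c_{B_1}(y)=\sup_{x\in B_1}\big(c(x,y)-f(x)\big),\qquad g^c_{B_2}(y)=\inf_{x\in B_2}\big(c(x,y)-g(x)\big).$$

For a general coupling, even the choice $B_1=B_2=A$ can fail to give $(+)$.

**Example 1.** Near the origin of $R^2\times R^2$, the function $c=\langle x,y\rangle-x_1^2y_2^2$ is a coupling. On a small disc $A$ about the origin, and for small $\rho>0$, let

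$$f=\max_\pm c(\cdot,\pm\rho e_2)=\rho|x_2|-\rho^2x_1^2,\qquad g=\min_\pm c(\cdot,\pm\rho e_1)=-\rho|x_1| .$$

Then $\min_A(f-g)=0$. If $g^c_A(y)=f^c_A(y)$, some elementary function $h$ with slope $y$ satisfies $g\le h\le f$ on $A$. Thus $h(0)=0$, and comparison along the two axes gives $y=\nabla h(0)=0$. So $h=0$, which contradicts $f(x_1,0)<0$ for $x_1\ne0$.

## 3. Strong Fenchel duality

A pair $(B_1,B_2)$ of $K$-convex sets is *admissible* if $A\subset B_i\subset A_i$. Its dual problem is

$$(\mathcal D;B_1,B_2)\qquad \sup_{y\in K}D(y),\qquad D=g^c_{B_2}-f^c_{B_1}.$$

Explicitly,

$$(3)\qquad D(y)=\inf_{x\in B_1,\ x'\in B_2}\big[f(x)-g(x')+c(x',y)-c(x,y)\big].$$

The *gap* is $\inf_A(f-g)-\sup_KD$, read as $0$ if $\inf_A(f-g)=-\infty$. Following [2], we call $(\mathcal D;B_1,B_2)$ a *strong Fenchel dual* if

$$(4)\qquad \inf_A(f-g)=\max_K\,(g^c_{B_2}-f^c_{B_1})$$

for every $(f,g)\in\Phi$.

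Two conditions on the sets take the place of $(*)$. For the first, define

$$d(x,x')=\sup_{y\in K}\big[c(x',y)-c(x,y)\big]\in(-\infty,\infty].$$

This function vanishes on the diagonal and satisfies the triangle inequality. Hence the *detour*

$$\gamma(B_1,B_2)=\sup\Big\{\inf_{z\in A}\big[d(x,z)+d(z,x')\big]-d(x,x'):\ x\in B_1,\ x'\in B_2,\ d(x,x')<\infty\Big\}$$

is nonnegative.

For the second, call the pair *tight* if there are nonempty finite sets $T_i\subset B_i$ with the following property. For each real $m$ there is a compact $K_m\subset K$ such that, whenever $y\in K$ satisfies

$$(5)\qquad c(x,y)-c(x',y)\le m\qquad(x\in T_1,\ x'\in T_2),$$

some $\hat y\in K_m$ makes $c(\cdot,y)-c(\cdot,\hat y)$ constant on $B_1\cup B_2$.

An admissible pair is *strongly admissible* if it is tight and $\gamma(B_1,B_2)=0$. Neither condition involves $f$ or $g$. For the inner product with $K=R^n$, they amount to $(*)$ by Theorem 3 below.

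Put

$$V=\inf_{x\in B_1,\ x'\in B_2}\big[f(x)-g(x')+d(x,x')\big].$$

**Proposition 1.** *Let $(f,g)\in\Phi$ and let $(B_1,B_2)$ be admissible. Then*

$$\sup_KD\le V\le\inf_A(f-g).$$

*If $\gamma=\gamma(B_1,B_2)$ is finite, then also $\inf_A(f-g)\le V+\gamma$.*

**Proof.** The first inequality follows from (3), and the second by taking $x=x'\in A$.

An elementary function $h$ with slope in $K$ satisfies $h(x')\le h(x)+d(x,x')$. This inequality passes to suprema and infima on two-point sets, hence to $f$ and $g$. Therefore

$$(6)\qquad f(z)-g(z)\le f(x)-g(x')+d(x,z)+d(z,x')$$

for $x\in B_1$, $x'\in B_2$ and $z\in A$. Take the infimum over $z$, and then over $x,x'$. $\square$

To bound the dual value from below, we compare a cross-difference of $c$ with its linearization. For $x_0,x_1\in\Omega$ and $y_0,y_1\in K$ put

$$\Delta(x_0,x_1;y_0,y_1)=c(x_1,y_1)-c(x_0,y_1)-c(x_1,y_0)+c(x_0,y_0),$$

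$$\Lambda(x_0,x_1;y_0,y_1)=\big\langle c_y(x_1,y_0)-c_y(x_0,y_0),\ J(x_0,y_0)^{-1}\big[c_x(x_0,y_1)-c_x(x_0,y_0)\big]\big\rangle .$$

The *defect* of the frame is $\varepsilon=\sup\{|\Delta|:\Delta\Lambda\le0\}\in[0,\infty]$. Thus

$$(7)\qquad \Lambda\le0\ \Rightarrow\ \Delta\le\varepsilon,\qquad\qquad \Lambda\ge0\ \Rightarrow\ \Delta\ge-\varepsilon .$$

The next lemma is a two-sided quantitative form of the argument used to prove Loeper's maximum principle in [9] and [18, Chapter 12].

**Lemma 1.** *Let $x_0,x_1\in\Omega$ and $y_0,y_1\in K$ satisfy $\Delta\Lambda\le0$. For $s,t\in[0,1]$ define $x_t\in\Omega$, $\eta_t$ and $y_{s,t}\in K$ by*

$$c_y(x_t,y_0)=(1-t)c_y(x_0,y_0)+t\,c_y(x_1,y_0),$$

$$\eta_t=c_x(x_t,y_1)-c_x(x_t,y_0),\qquad c_x(x_t,y_{s,t})=c_x(x_t,y_0)+s\eta_t .$$

*Let $\ell=\max_t|\dot x_t||\eta_t|$, and let $\bar\mu,\bar\sigma$ be the maxima of $\mu,\sigma$ over the points $(x_t,y_{s,t})$. Then*

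$$(8)\qquad |\Delta|\le\tfrac14\,\bar\mu\,\ell^2e^{\bar\sigma\ell}.$$

*In particular, $\varepsilon=0$ if $c$ is flat on $\Omega\times K$.*

**Proof.** Put $k(t)=c(x_t,y_1)-c(x_t,y_0)$. Then

$$k'(t)=\langle\eta_t,\dot x_t\rangle,\qquad k'(0)=\Lambda,\qquad k(1)-k(0)=\Delta .$$

Since $\Delta\Lambda\le0$, the function $k'$ vanishes at some $t_0\in[0,1]$.

Fix $t$ and let

$$w(y)=\frac{d^2}{dt^2}c(x_t,y)=\langle c_{xx}(x_t,y)\dot x_t,\dot x_t\rangle+\langle c_x(x_t,y),\ddot x_t\rangle .$$

Because $c_y(x_t,y_0)$ is affine in $t$, we have $\nabla w(y_0)=0$. Along $y=y_{s,t}$, the last term of $w$ is affine in $s$. Taylor's formula in $s$ therefore gives

$$k''(t)=w(y_1)-w(y_0)=\int_0^1(1-s)\,\mathfrak S(x_t,y_{s,t};\dot x_t,\eta_t)\,ds .$$

For unit vectors $\xi,\eta$, replacing $\eta$ by $\eta-\langle\eta,\xi\rangle\xi$ changes $\mathfrak S$ by at most $2\sigma|\langle\xi,\eta\rangle|$. By homogeneity,

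$$|\mathfrak S|\le\mu|\xi|^2|\eta|^2+2\sigma|\xi||\eta|\,|\langle\xi,\eta\rangle|$$

for all $\xi,\eta$. Hence $|k''|\le\frac12\bar\mu\ell^2+\bar\sigma\ell|k'|$. Gronwall's inequality yields

$$|k'(t)|\le\tfrac12\bar\mu\ell^2e^{\bar\sigma\ell}|t-t_0|,$$

and integration over $[0,1]$ gives (8). $\square$

**Lemma 2.** *Let $B\subset\Omega$ and let $I\subset B$ be finite. Let $x\in B$ and $\bar y\in K$ satisfy $c_y(x,\bar y)\in\operatorname{conv}c_y(I,\bar y)$. If $f$ is $K$-convex on $B$, then*

$$f(x)-c(x,\bar y)\le\max_I\big(f-c(\cdot,\bar y)\big)+\varepsilon .$$

*If $g$ is $K$-concave on $B$, then*

$$g(x)-c(x,\bar y)\ge\min_I\big(g-c(\cdot,\bar y)\big)-\varepsilon .$$

**Proof.** Let $h$ be elementary with slope $y\in K$, and put $k=h-c(\cdot,\bar y)$. By hypothesis, some convex combination of the numbers $\Lambda(x,z;\bar y,y)$, $z\in I$, is zero. So one of them is nonnegative and one is nonpositive. Since $\Delta(x,z;\bar y,y)=k(z)-k(x)$, (7) gives

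$$\min_Ik-\varepsilon\le k(x)\le\max_Ik+\varepsilon .$$

Apply this to the elementary functions that represent $f$, or $g$, on $I\cup\{x\}$. $\square$

**Proposition 2.** *Let $(f,g)\in\Phi$ and let $(B_1,B_2)$ be admissible and tight. Then $D$ attains its supremum on $K$, and*

$$(9)\qquad V-3\varepsilon\le\max_KD\le V .$$

**Proof.** *Step 1: reduction to finite sets.* For $F=(F_1,F_2)$ with $F_i$ finite and $T_i\subset F_i\subset B_i$, define $D_F$ by (3) with $F_i$ in place of $B_i$. These functions are continuous and decrease as $F$ grows. Their infimum is $D$, so $D$ is upper semicontinuous.

Let $\beta\in R$. If $D_F(y)\ge\beta$ or $D(y)\ge\beta$, then (5) holds with

$$m=\max_{T_1}f-\min_{T_2}g-\beta .$$

Replacing $y$ by $\hat y$ changes neither $D$ nor any $D_F$. So every value at least $\beta$ that one of these functions takes on $K$ is also taken by it on the compact set $K_m$. Consequently each of them attains its supremum on $K$. (This is trivial for $D\equiv-\infty$.)

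By Proposition 1, only the lower bound in (9) remains, and we may assume that $\beta=V-3\varepsilon$ is finite. It suffices to prove $\max_KD_F\ge\beta$ for every $F$. For then the compact sets $\{y\in K_m:D_F(y)\ge\beta\}$ have the finite intersection property, and $D\ge\beta$ at a common point.

*Step 2: the first-order condition.* Fix $F$ and a maximizer $\bar y$ of $D_F$ on $K$. Write $D_F(\bar y)=a-b$, where

$$a=\min_{F_1}\big(f-c(\cdot,\bar y)\big),\qquad b=\max_{F_2}\big(g-c(\cdot,\bar y)\big).$$

Let $I_1,I_2$ be the sets where these extrema are attained, and put $P_i=\operatorname{conv}c_y(I_i,\bar y)$.

Let $\mathcal T$ be the closure of the set of initial velocities of $C^1$ curves in $K$ starting at $\bar y$. For every $x\in\Omega$,

$$(10)\qquad \mathcal T=\operatorname{cl}\big\{\lambda J(x,\bar y)^{-1}\big[c_x(x,y)-c_x(x,\bar y)\big]:\ \lambda\ge0,\ y\in K\big\}.$$

Indeed, segments in the convex set $c_x(x,K)$ give the inclusion $\supset$, and difference quotients of $c_x(x,\cdot)$ along a curve give $\subset$. In particular, $\mathcal T$ is a closed convex cone.

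The right derivative of $D_F$ along a curve with initial velocity $v$ is $\min\{\langle w,v\rangle:w\in P_2-P_1\}$. By maximality and continuity, this minimum is nonpositive for all $v\in\mathcal T$.

It follows that the polytope $P_2-P_1$ meets the polar cone of $\mathcal T$. Otherwise strict separation would give a $v\in\mathcal T$ for which the minimum is positive. Since the $B_i$ are $K$-convex, we obtain $x\in B_1$ and $x'\in B_2$ with $c_y(x,\bar y)\in P_1$, $c_y(x',\bar y)\in P_2$ and

$$\langle c_y(x',\bar y)-c_y(x,\bar y),v\rangle\le0\qquad(v\in\mathcal T).$$

*Step 3: the estimate.* By (10), applied at this point $x$, we have $\Lambda(x,x';\bar y,y)\le0$ for all $y\in K$. Thus (7) gives

$$d(x,x')\le c(x',\bar y)-c(x,\bar y)+\varepsilon .$$

Lemma 2 gives

$$f(x)-c(x,\bar y)\le a+\varepsilon,\qquad g(x')-c(x',\bar y)\ge b-\varepsilon .$$

Combining the three inequalities,

$$V\le f(x)-g(x')+d(x,x')\le a-b+3\varepsilon=D_F(\bar y)+3\varepsilon .\qquad\square$$

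**Theorem 1.** *Let $c$ be a coupling, $(\Omega,K)$ a frame, and $(B_1,B_2)$ a tight admissible pair. For every $(f,g)\in\Phi$, the problem $(\mathcal D;B_1,B_2)$ has an optimal solution, and its gap is at most $\gamma(B_1,B_2)+3\varepsilon$.*

*In particular, if $c$ is flat on $\Omega\times K$, then every strongly admissible pair gives a strong Fenchel dual.*

**Proof.** Combine Propositions 1 and 2 with Lemma 1. $\square$

The sets $A_i$ and $B_i$ need not be closed or bounded, the functions need not be semicontinuous, and $(\mathcal P)$ need not have a solution.

**Example 2.** If $K$ is compact, every admissible pair is tight, with $K_m=K$. If $B_1=A$ or $B_2=A$, the detour is zero, as one sees by taking $z=x$ or $z=x'$. So for a flat coupling and compact $K$, each of $(A,A)$, $(A,A_2)$ and $(A_1,A)$ gives a strong Fenchel dual, however $A_1$ and $A_2$ meet.

## 4. Characterization of strong admissibility

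For a flat coupling and compact $K$, the condition on the pair in Theorem 1 cannot be weakened.

**Theorem 2.** *Let $c$ be flat on $\Omega\times K$, let $K$ be compact, and let $(B_1,B_2)$ be admissible. The supremum over $(f,g)\in\Phi$ of the gap of $(\mathcal D;B_1,B_2)$ equals $\gamma(B_1,B_2)$. Hence this problem is a strong Fenchel dual if and only if the pair is strongly admissible.*

**Proof.** Theorem 1 gives the upper bound. Conversely, fix $x\in B_1$ and $x'\in B_2$, and put

$$f=d(x,\cdot),\qquad g=-d(\cdot,x').$$

These functions are finite because $K$ is compact, and $(f,g)\in\Phi$. The primal value is $\inf_{z\in A}[d(x,z)+d(z,x')]$. Since $f(x)=g(x')=0$, the dual value is at most $V\le d(x,x')$. Take the supremum over $x,x'$. $\square$

For unbounded $K$, tightness is a real restriction. Consider on $R^n\times R^n$ the functions

$$c_\kappa(x,y)=\theta(\langle x,y\rangle),\qquad \theta(s)=\kappa^{-1}\operatorname{arsinh}(\kappa s),$$

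where $\kappa\ge0$, and $\theta(s)=s$ for $\kappa=0$. Their flatness is due to Nguyen [14]; we include the short verification.

**Theorem 3.** *Let $c=c_\kappa$ and $\Omega=K=R^n$. Then $c$ is a flat coupling, $(\Omega,K)$ is a frame, and every convex set containing $0$ is $K$-convex.*

*Let $A_i$, $B_i$ be convex sets with $0\in A\subset B_i\subset A_i$. Then $(B_1,B_2)$ is strongly admissible if and only if $\operatorname{ri}B_1\cap\operatorname{ri}B_2\ne\emptyset$. In that case (4) holds for all $(f,g)\in\Phi$.*

**Proof.** The map $y\mapsto p=c_x(x,y)=y/\sqrt{1+\kappa^2\langle x,y\rangle^2}$ has the smooth inverse

$$y=p\big/\sqrt{1-\kappa^2\langle x,p\rangle^2}$$

on the convex set $\{p:\kappa|\langle x,p\rangle|<1\}$. By symmetry in $x$ and $y$, $c$ is a coupling and $(R^n,R^n)$ is a frame. Moreover,

$$\langle c_{xx}\xi,\xi\rangle=-\kappa^2\langle x,p\rangle\langle p,\xi\rangle^2 .$$

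This is affine in $p$ along directions orthogonal to $\xi$, so $c$ is flat.

Let $B$ be convex with $0\in B$, and fix $y$. On the convex set $\{q:\kappa|\langle q,y\rangle|<1\}$, the function $\omega(q)=\sqrt{1-\kappa^2\langle q,y\rangle^2}$ is positive and concave. The set $c_y(B,y)$ consists of the points there with $q\in\omega(q)B$. If $q_0,q_1$ are two such points and $q=(1-\lambda)q_0+\lambda q_1$ with $\lambda\in[0,1]$, then

$$q\in\big[(1-\lambda)\omega(q_0)+\lambda\omega(q_1)\big]B\subset\omega(q)B .$$

So $B$ is $K$-convex.

Next we show $\gamma(B_1,B_2)=0$. Let $x\in B_1$ and $x'\in B_2$. If both are nonzero and they are not positive multiples of each other, some $y$ has $\langle x',y\rangle>0>\langle x,y\rangle$. Scaling $y$ then gives $d(x,x')=\infty$. In all other cases, one of the two points lies on the segment from $0$ to the other. That point belongs to $B_1\cap B_2=A$ and serves as $z$.

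It remains to show that tightness is equivalent to $(*)$. Suppose $(*)$ holds. Then $B_1-B_2$ is a neighborhood of $0$ in $W=\operatorname{span}(B_1\cup B_2)$. Choose finite sets $T_i\subset B_i$ containing $0$ such that $\operatorname{conv}(T_1-T_2)$ is also such a neighborhood. Taking $x'=0$ and then $x=0$ in (5) gives

$$\langle x-x',y\rangle\le2\theta^{-1}(m)\qquad(x\in T_1,\ x'\in T_2).$$

Thus the orthogonal projection $\hat y$ of $y$ onto $W$ is bounded in terms of $m$. Since $c(\cdot,\hat y)=c(\cdot,y)$ on $W$, the pair is tight.

Suppose $(*)$ fails. Proper separation [16, Theorem 11.3] gives $y$ with $\langle x,y\rangle\le0\le\langle x',y\rangle$ on $B_1\times B_2$, and $\langle z,y\rangle\neq0$ for some $z\in B_1\cup B_2$. All $\lambda y$ with $\lambda>0$ satisfy (5) with $m=0$, whereas $c(z,\lambda y)-c(0,\lambda y)$ is unbounded. So the pair is not tight.

The last assertion follows from Theorem 1. $\square$

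**Remarks**

1. For $\kappa=0$ a translation arranges $0\in A$, so Theorem 3 contains $(+)$ in full. For every $\kappa$ one may take $B_1=B_2=A$. One may also take the smallest faces of the $A_i$ containing $A$, which satisfy $(*)$ by [17, Lemma 4.4 and Corollary 4.14].

2. For $\kappa>0$ the primal objective need not even be quasiconvex. For $\kappa=1$, take $f=\operatorname{arsinh}x_1$ and $g=\operatorname{arsinh}x_2$. The set $\{f-g\le t\}$ is $\{x_1\le x_2\cosh t+\sqrt{1+x_2^2}\,\sinh t\}$, which is not convex for $t>0$.

3. For $\kappa>0$, the coupling $c_\kappa$ cannot be written as $a(x)+b(y)+\langle\alpha(x),\beta(y)\rangle$, because the functions $c_\kappa(\cdot,y)$ span an infinite-dimensional space. It is therefore not the inner product in other coordinates.

4. Restriction is needed for every $\kappa$. Let $A_1=[0,1]$, $A_2=[-1,0]$, $g=0$, $f(0)=1$, and $f=0$ on $(0,1]$. Then $(f,g)\in\Phi$ and the primal value is $1$, but $(\mathcal D;A_1,A_2)$ has value $0$.

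## 5. Characterization of the couplings

Fix $(x_*,y_*)\in X\times Y$ and write $\mu_*=\mu(x_*,y_*)$. We use the coordinates, customary in optimal transport,

$$u=J(x_*,y_*)^{-T}\big[c_y(x,y_*)-c_y(x_*,y_*)\big],\qquad v=c_x(x_*,y)-c_x(x_*,y_*).$$

By (1) they are global $C^3$ coordinates on $X$ and $Y$. The Jacobian of $u$ at $x_*$ is the identity. Put

$$\Omega^r=\{x:|u|\le r\},\qquad K^\rho=\{y:|v|\le\rho\}.$$

For small $r$ and $\rho$ these compact sets form a frame. To see this, regard $|u|^2$ as a function of $q=c_y(x,y)$, with parameter $y$. Its Hessian is positive definite at the base point, hence on a fixed ball of $q$'s for all $y$ near $y_*$. The set $c_y(\Omega^r,y)$ is a sublevel set within that ball, so it is convex. The same argument applies to $c_x(x,K^\rho)$.

The following construction generalizes Example 1. Its function $f$, a maximum of two elementary functions, is the one used by Loeper [11].

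**Lemma 3.** *Let $\mu_*>0$, and let $\Omega'\subset X$ and $K'\subset Y$ be compact neighborhoods of $x_*$ and $y_*$. For small $\rho>0$ there are a $K^\rho$-convex $f$ and a $K^\rho$-concave $g$ such that $f\ge g$ on $\Omega'$, $f(x_*)=g(x_*)$, and*

$$\sup_{K'}\big(g^c_{\Omega^r}-f^c_{\Omega^r}\big)\le-\big(\tfrac14\mu_*-o(1)\big)r^2\rho^2\qquad(r,\rho\to0).$$

**Proof.** Choose an orthonormal basis with $|\mathfrak S(x_*,y_*;e_1,e_n)|=\mu_*$. Replacing $(c,f,g)$ by $(-c,-g,-f)$ preserves both objectives and the sets $\Omega^r$, $K^\rho$, and reverses the sign of $\mathfrak S$. So we may assume that this value of $\mathfrak S$ is $-\mu_*$.

Subtract $c(\cdot,y_*)$ from all functions of $x$; this changes neither objective. The elementary functions become $H(u,v)+t$, where

$$H(u,v)=c(x,y)-c(x,y_*)-c(x_*,y)+c(x_*,y_*)=\langle u,v\rangle+E(u,v).$$

By the choice of coordinates, $E$ and $\nabla_uE$ vanish at $u=0$, while $E$ and $\nabla_vE$ vanish at $v=0$. Also, $\partial_u^2E(0,v)[\xi,\xi]$ differs from $\langle c_{xx}(x_*,y)\xi,\xi\rangle$ by an affine function of $v$. The derivative $\partial_u^2\partial_v^2E$ is continuous, since the coordinate changes act on $x$ and $y$ separately. Taylor's formula in each variable now gives

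$$(11)\qquad E(u,v)=\tfrac14\mathfrak S(x_*,y_*;u,v)+o(|u|^2|v|^2)\qquad(u,v\to0).$$

Moreover, there is a constant $C$ with

$$(12)\qquad |E(u,v)|\le C|u|^2|v|^2\quad\text{on }\Omega'\times K'.$$

This follows from (11) when both variables are small, from Taylor's formula in one variable when only that one is small, and from boundedness otherwise.

Define

$$f=\max_\pm H(u,\pm\rho e_n),\qquad g=\min_{j<n,\ \pm}H(u,\pm\rho e_j).$$

Both vanish at $u=0$. By (12),

$$(13)\qquad \big|f-\rho|u_n|\big|\le C\rho^2|u|^2,\qquad \big|g+\rho\max_{j<n}|u_j|\big|\le C\rho^2|u|^2 .$$

Hence $f-g\ge\rho|u|/\sqrt n-2C\rho^2|u|^2\ge0$ on $\Omega'$ for small $\rho$.

Let $y\in K'$ have coordinate $v$, and let $-\beta\le0$ be the value of $g^c_{\Omega^r}-f^c_{\Omega^r}$ at $y$. We must bound $\beta$ from below, so we may assume $\beta\le\mu_*r^2\rho^2$. There is a function $h=H(\cdot,v)+t$ with

$$g-\beta\le h\le f\quad\text{on }\Omega^r .$$

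At $u=0$ this gives $-\beta\le t\le0$. Now use $h\le f$ at $u=\pm re_j$ for $j<n$, and $h\ge g-\beta$ at $u=\pm re_n$. By (12) and (13),

$$r|v_j|\le\beta+Cr^2\rho^2+Cr^2|v|^2\qquad(j=1,\dots,n).$$

Since $v$ is bounded on $K'$, the last term can be absorbed for small $r$. Thus $|v|=O(r\rho^2)$, uniformly in the $y$ under consideration.

Finally, average $h\le f$ over $u=\pm re_1$. The linear terms cancel, and (11), (12) give

$$-\beta-Cr^2|v|^2\le-\big(\tfrac14\mu_*-o(1)\big)r^2\rho^2 .$$

As $r^2|v|^2=o(r^2\rho^2)$, the lemma follows. $\square$

**Theorem 4.** *Let $c$ be any coupling. For the frame $(\Omega^r,K^\rho)$ and $A_1=A_2=\Omega^r$, let $\Gamma(r,\rho)$ be the supremum over $\Phi$ of the gap of $(\mathcal D;A,A)$. Then, as $r,\rho\to0$,*

$$\tfrac14\,\mu_*\ \le\ \liminf\frac{\Gamma(r,\rho)}{r^2\rho^2}\ \le\ \limsup\frac{\Gamma(r,\rho)}{r^2\rho^2}\ \le\ 12\,\mu_* .$$

**Proof.** The lower bound is trivial if $\mu_*=0$, and follows from Lemma 3 otherwise.

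For the upper bound, note that the Jacobian of $u\mapsto c_y(x,y)$ is $J(x_*,y_*)^T+o(1)$, and that of $v\mapsto c_x(x,y)$ is the identity plus $o(1)$. Both estimates are uniform on the frame. In Lemma 1 we therefore have

$$|\dot x_t|\le(2+o(1))r,\qquad|\eta_t|\le(2+o(1))\rho,\qquad\bar\mu\le\mu_*+o(1),$$

with $\bar\sigma$ bounded. By (8), $\varepsilon\le(4\mu_*+o(1))r^2\rho^2$. Theorem 1 gives $\Gamma(r,\rho)\le3\varepsilon$. $\square$

**Theorem 5.** *Let $(\Omega,K)$ be a frame whose two sets are compact and have nonempty interior. The following are equivalent.*

*(i) The coupling $c$ is flat on $\Omega\times K$.*

*(ii) For all $A_1,A_2$ as in Section 2, every strongly admissible pair gives a strong Fenchel dual.*

*(iii) For $A_1=A_2=\Omega$, the problem $(\mathcal D;\Omega,\Omega)$ is a strong Fenchel dual.*

*Moreover, a coupling satisfies (ii) on every frame, compact or not, if and only if it is flat on $X\times Y$.*

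**Proof.** Theorem 1 gives (i) $\Rightarrow$ (ii). The pair $(\Omega,\Omega)$ is tight and has zero detour, so (ii) $\Rightarrow$ (iii).

Suppose (i) fails. The sets $\Omega$ and $K$ are diffeomorphic images of convex bodies, so their interiors are dense in them. By continuity, $\mu(x_*,y_*)>0$ at some interior point of $\Omega\times K$. Apply Lemma 3 with $\Omega'=\Omega$, $K'=K$ and small $r,\rho$. The resulting pair lies in $\Phi$ and has primal value $0$, whereas

$$\sup_K\big(g^c_\Omega-f^c_\Omega\big)\le\sup_K\big(g^c_{\Omega^r}-f^c_{\Omega^r}\big)<0 .$$

So (iii) fails.

In the last assertion, sufficiency is Theorem 1. Necessity follows because each point of $X\times Y$ lies in a compact frame $(\Omega^r,K^\rho)$ centered at that point. $\square$

## 6. Some related results

### The relative interior condition for other flat couplings

On a compact frame, the analogue of $(*)$ suffices for every flat coupling, provided the slopes of $f$ and $g$ stay near an interior point of $K$.

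**Theorem 6.** *Let $\Omega$ and $K$ be compact, let $c$ be flat on $\Omega\times K$, and let $y_0$ be interior to $K$. Let $(B_1,B_2)$ be admissible, with*

$$\operatorname{ri}c_y(B_1,y_0)\cap\operatorname{ri}c_y(B_2,y_0)\neq\emptyset .$$

*Then $y_0$ has a neighborhood $L\subset K$ such that (4) holds for every $L$-convex $f$ on $A_1$ and every $L$-concave $g$ on $A_2$.*

**Proof.** For $x,x'\in\Omega$ write $q=c_y(x,y_0)$ and $q'=c_y(x',y_0)$. On the compact convex set $Q=c_y(\Omega,y_0)$, the Hessian $c_{yy}(x,y)$ is Lipschitz in $q$, uniformly for $y$ near $y_0$. By Taylor's formula there is a closed ball in $K$, with center $y_0$ and radius $\delta>0$, on which

$$\big|\Delta(x,x';y_0,y)-\langle q'-q,y-y_0\rangle\big|\le\tfrac12|q'-q|\,|y-y_0| .$$

Let $L$ be the concentric ball of radius $\tau\le\delta$, and define $d_L$ as $d$, with $L$ in place of $K$. Then

$$(14)\qquad \begin{aligned} d(x,x')&\ge c(x',y_0)-c(x,y_0)+\tfrac12\delta|q'-q|,\\ d_L(x,x')&\le c(x',y_0)-c(x,y_0)+2\tau|q'-q| .\end{aligned}$$

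Put $Q_i=c_y(B_i,y_0)$. By hypothesis, for some $a>0$ the set $Q_1-Q_2$ contains every vector of norm $a$ in its span. Let $x\in B_1$ and $x'\in B_2$ be distinct. Choose $w\in Q_1$ and $w'\in Q_2$ with

$$w-w'=-a\,\frac{q-q'}{|q-q'|},\qquad\text{and put}\quad\lambda=\frac{|q-q'|}{a+|q-q'|}.$$

Then $(1-\lambda)q+\lambda w=(1-\lambda)q'+\lambda w'$. This point lies in $Q_1\cap Q_2$, so it equals $c_y(z,y_0)$ for some $z\in A$. Its distances to $q$ and $q'$ sum to at most $N|q-q'|$, where $N=2\operatorname{diam}Q/a$. If $x=x'$, take $z=x$.

Choose $\tau$ with $4N\tau\le\delta$. Then (14) gives $d_L(x,z)+d_L(z,x')\le d(x,x')$. Inequality (6), with $d_L$ in place of $d$, now shows that $\inf_A(f-g)\le V$. Propositions 1 and 2, with $\varepsilon=0$, finish the proof. $\square$

### Explicit solutions of $(\mathcal D;A,A)$

The last result extends [2, Theorem 4] and follows its method. Tightness is not needed.

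**Theorem 7.** *Let $c$ be flat on $\Omega\times K$, and let $\bar x$ solve $(\mathcal P)$. Suppose $f$ and $g$ are restrictions of functions differentiable at $\bar x$, with*

$$\nabla f(\bar x)=c_x(\bar x,y_1),\qquad\nabla g(\bar x)=c_x(\bar x,y_2),\qquad y_1,y_2\in K .$$

*Suppose also that, for all $x\in A$,*

$$(15)\qquad f(x)-f(\bar x)\ge c(x,y_1)-c(\bar x,y_1),\qquad g(x)-g(\bar x)\le c(x,y_2)-c(\bar x,y_2).$$

*Then for each $p\in[\nabla f(\bar x),\nabla g(\bar x)]$, the point $y(\bar x,p)$ solves $(\mathcal D;A,A)$, and the gap is zero.*

**Proof.** The point $y=y(\bar x,p)$ lies in $K$, because $c_x(\bar x,K)$ is convex. Let $x\in A$. Since $A$ is $K$-convex,

$$\xi=J(\bar x,y)^{-T}\big[c_y(x,y)-c_y(\bar x,y)\big]$$

is the initial velocity of a curve in $A$ from $\bar x$ to $x$. Optimality gives $\langle\nabla f(\bar x)-\nabla g(\bar x),\xi\rangle\ge0$. Hence

$$\Lambda(\bar x,x;y,y_1)=\langle\nabla f(\bar x)-p,\xi\rangle\ge0,\qquad \Lambda(\bar x,x;y,y_2)=\langle\nabla g(\bar x)-p,\xi\rangle\le0 .$$

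By (15) and by (7) with $\varepsilon=0$,

$$g(x)-g(\bar x)\le c(x,y)-c(\bar x,y)\le f(x)-f(\bar x).$$

Thus $D(y)=f(\bar x)-g(\bar x)$, and $y$ is optimal by Proposition 1. $\square$

For the inner product with $K=R^n$, the inequalities (15) are the usual gradient inequalities and hold automatically.
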